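\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\wt}{\mathrm{wt}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{exmpl}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Logarithmic Union Bound over Binary Asymmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Fan, Tang and Zhou recently bounded the average error probability $P_e$ of maximum-likelihood decoding on a binary asymmetric channel by a union bound $U$, computed from the asymmetric Hamming bidistance distribution of the code.
In this paper, we show that for fixed crossover probabilities $0<p\le q<1/2$ the dependence on $U$ can be made logarithmic.
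Every binary code of minimum distance at least $d$ satisfies $P_e=O\big(d^{-1/2}\ln(1+\sqrt d\,U)\big)$, with a constant that depends only on the channel.
Hence $P_e\to0$ as $d\to\infty$ even if the union bound diverges like $e^{o(\sqrt d)}$.
This is optimal up to the constant: for all $d$ and $u>0$, the worst error probability among codes of any length with minimum distance at least $d$ and $U\le u$ has order $\min\{1,d^{-1/2}\ln(1+\sqrt d\,u)\}$.
We also prove a version with explicit constants.
When the bidistance distribution is known weight by weight, this version is never worse than the union bound, the two discrepancy-based bounds of Cotardo and Ravagnani, or the sphere bound of Poltyrev's type.
It tends to zero for a family of codes of positive rate on which all of these are at least $1-o(1)$.
\end{abstract}

\begin{IEEEkeywords}
Binary asymmetric channel, asymmetric Hamming bidistance, maximum-likelihood decoding, union bound, Bhattacharyya parameter.
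\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{T}{he} \emph{binary asymmetric channel} (BAC) goes back to Silverman \cite{S1955}. It describes media, such as flash memories \cite{CSB2010} and populations of neurons \cite{CIM2013}, in which errors have a preferred direction.
It is the memoryless channel on $\F_2$ with
\[
W(1|0)=p,\quad W(0|0)=1-p,\quad W(0|1)=q,\quad W(1|1)=1-q.
\]
As in \cite{GR2022,WFTZ2026}, we assume $0<p\le q<1/2$. This includes the binary symmetric channel.

The average error probability $P_e(C)$ of a code $C$ under \emph{maximum likelihood decoding} (MLD) can rarely be computed, so it is usually estimated from statistics of pairs of codewords.
For symmetric channels there is a large literature on such estimates, surveyed in \cite{SS2006}.
The standard refinement of the union bound is Poltyrev's sphere bound \cite{P1994}. It was recently extended to all binary-input symmetric channels with finite output alphabet \cite{PDBE2025}, and it remains the tool used to pass from weight distributions to decoding guarantees \cite{KH2026}.
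For the BAC, Cotardo and Ravagnani \cite{GR2022} gave two bounds based on minimum discrepancies.
Wang, Fan, Tang and Zhou \cite{WFTZ2026} then introduced the \emph{asymmetric Hamming bidistance} (AHB) and proved that
\begin{equation}\label{eq:U}
P_e(C)\le U(C):=\frac1{|C|}\sum_{a+b>0}A(a,b)P(a,b).
\end{equation}
Here $A(a,b)$ counts the ordered pairs of codewords at bidistance $(a,b)$, and $P(a,b)$ is the error probability of such a pair.
They also showed that (\ref{eq:U}) is incomparable with the bounds of \cite{GR2022}.

Inequality (\ref{eq:U}) is an equality for every code with two words, so its coefficients cannot be lowered.
On the other hand, it gives no information once $U(C)\ge1$.
This raises the question of how large $P_e(C)$ can actually be for a given value of $U(C)$.

In this paper, we answer this question up to a constant factor.
Our main result (Theorem \ref{thm:main}) provides a constant $\kappa=\kappa(p,q)$ such that every code of minimum Hamming distance at least $d$, linear or not, satisfies
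\begin{equation}\label{eq:intro}
P_e(C)\le\frac{\kappa}{\sqrt d}\Big(1+\ln\frac{\sqrt d\,U(C)}{\kappa}\Big)\qquad\text{whenever }U(C)>\frac{\kappa}{\sqrt d}.
\end{equation}
This bound uses the same data as (\ref{eq:U}), and it is strictly smaller throughout the stated range.
For every $d$ and every upper limit on $U(C)$, the best of (\ref{eq:U}), (\ref{eq:intro}) and the trivial bound $1$ is attained up to a constant factor by a code of some length (Theorem \ref{thm:opt}).

We also prove an explicit version (Theorem \ref{thm:explicit}). Let $G_C(Z)$ be the distance enumerator of $C$, evaluated at the Bhattacharyya parameter $Z$ of the channel. Then all pairs at distance at least $D$ may be deleted from the union bound at the total cost $\kappa_0D^{-1/2}\ln G_C(Z)$, with $\kappa_0$ given in (\ref{eq:const}).
The same deletion is allowed in the sphere bound, which needs the AHB distribution for each weight separately.
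The outcome is never worse than the union, sphere or discrepancy-based bounds (Theorem \ref{thm:dom}).
We exhibit codes of positive rate for which it tends to $0$, although every bound derived from the bidistances to one transmitted word at a time is at least $1-o(1)$.
Our constants are not optimized, and the logarithmic term helps only when the distances involved are large.
The separating examples have minimum distance sublinear in the length, and we claim no new error exponent for asymptotically good codes.

The closest earlier estimates each contain one of the two features of $d^{-1/2}\ln G_C(Z)$.
The local limit theorem gives $P_e(C)=O\big(d^{-1/2}(G_C(Z)-1)\big)$, without the logarithm.
The equivocation is at most $\ln G_C(Z)$ \cite{G1968,KT2017}, so the Hellman--Raviv inequality \cite{HR1970} gives $P_e(C)\le\log_2G_C(Z)$, without the factor $d^{-1/2}$.
The scale $d^{-1/2}$ also appears in the threshold theorem of Tillich and Z\'emor \cite{TZ2000}. That theorem, like the recent erasure comparison in \cite{B2026}, relates the performance of a linear code on two different channels.
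Our proof borrows three known ideas: interpolation of a free energy \cite{GT2002}, the appearance of a mean-square error as the derivative of an information quantity \cite{GSV2005}, and the device of revealing a sparse random set of coordinates \cite{M2008}.
What we add is a path along which the mean of the partition function is constant and the free energy decreases to first order, while the channel moves only to second order.

Section \ref{sec:2} fixes the notation and recalls the known bounds.
Section \ref{sec:3} proves the logarithmic bounds.
Section \ref{sec:4} establishes their optimality and compares them with earlier bounds, and Section \ref{sec:5} contains closing remarks.

\section{Preliminaries}\label{sec:2}

This section collects the definitions, an estimate of the pairwise error probability, and the known bounds.
The channel is fixed. The constants $c,c_1,c_2,\ldots$ and those implied by $O$, $\Omega$ and $\Theta$ are positive and depend only on $p$ and $q$.

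\subsection{Binary Codes and Bidistance Distributions}

A code is a set $C\subseteq\F_2^n$ of size $M\ge2$. We write $\wt$ for the Hamming weight and $d_H$ for the Hamming distance.
Following \cite{WFTZ2026}, the AHB of two vectors is $d_A(\x,\x')=(a,b)$, where
\[
a=|\{i:x_i=1,x_i'=0\}|,\qquad b=|\{i:x_i=0,x_i'=1\}|.
\]
Thus $d_H(\x,\x')=a+b$ and $\wt(\x)-\wt(\x')=a-b$.
The \emph{AHB distribution} consists of the numbers $A(a,b)$ of pairs in $C\times C$ with AHB $(a,b)$.
It determines the minimum distance and the \emph{distance enumerator}
\[
G_C(z)=\frac1M\sum_{a,b\ge0}A(a,b)z^{a+b}=\frac1M\sum_{\x,\x'\in C}z^{d_H(\x,\x')}.
\]
For a linear code, $G_C$ is the weight enumerator.

\subsection{Maximum Likelihood Decoding and Pairwise Errors}

Let $X$ be uniform on $C$, and let $Y$ be the channel output, so that $Y=\y$ has probability $W(\y|\x)=\prod_iW(y_i|x_i)$ given $X=\x$.
For a received word $\y$, call a codeword $\x'\ne\x$ a \emph{rival} of $\x$ if $W(\y|\x')\ge W(\y|\x)$.
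Ties count as failures, as in \cite{GR2022,WFTZ2026}. Hence
\[
P_e(C)=\Pr[X\text{ has a rival}].
\]

Put $\gamma=\log_{q/(1-p)}\big(p/(1-q)\big)$, and let $d_A(\x,\x')=(a,b)$.
By \cite[Lemmas 2 and 3]{WFTZ2026}, $\x'$ is a rival of the transmitted word $\x$ exactly when at least $(\gamma a+b)/(\gamma+1)$ of the $a+b$ differing positions are flipped. This has probability
\[
P(a,b)=\sum_{(\gamma+1)(s+t)\ge\gamma a+b}\binom asq^s(1-q)^{a-s}\binom btp^t(1-p)^{b-t}.
\]
We use the channel constants
\begin{equation}\label{eq:const}
z_0=\sqrt{q(1-p)},\quad z_1=\sqrt{p(1-q)},\quad Z=z_0+z_1,\quad
\theta=1-\sqrt{\frac{pq}{(1-p)(1-q)}},\quad \kappa_0=\frac{12z_0}{z_1\theta^{3/2}}.
\end{equation}
They satisfy $z_y=\sqrt{W(y|0)W(y|1)}$, $0<z_1\le z_0$, $Z<1$ and $0<\theta<1$.
The following estimate is of a standard kind.

\begin{lemma}\label{lem:pair}
There is a real number $\nu=\nu(p,q)$ such that, for all $a,b$ with $\ell=a+b\ge1$,
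\begin{align}
P(a,b)+P(b,a)&\ge c_1\frac{Z^\ell}{\sqrt\ell}\qquad\text{if }|\nu(a-b)|\le\sqrt\ell,\label{eq:low}\\
P(a,b)+P(b,a)&\le c_2\frac{Z^\ell}{\sqrt\ell}\exp\Big(-\frac{|\nu(a-b)|}{4\sqrt\ell}\Big).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $d_A(\x,\x')=(a,b)$ and $V=\sum_{\y}\min\{W(\y|\x),W(\y|\x')\}$. By the definition of a rival,
\begin{equation}\label{eq:overlap}
V\le P(a,b)+P(b,a)\le2V.
\end{equation}
Put $\Lambda=\ln\big(W(\y|\x)/W(\y|\x')\big)$. The minimum in $V$ equals $\sqrt{W(\y|\x)W(\y|\x')}\,e^{-|\Lambda|/2}$.
Hence $V=Z^\ell\,\E e^{-|\Lambda|/2}$, where the symbols of $\y$ in the $\ell$ differing positions are independent and equal $y$ with probability $z_y/Z$.
Let $\lambda_y=\ln\big(W(y|1)/W(y|0)\big)$, $h=\lambda_1-\lambda_0>0$ and $\nu=(z_0\lambda_0+z_1\lambda_1)/Z$. Then
\[
\Lambda=h(N_1-N_2)+(a-b)\lambda_0,\qquad \E\Lambda=\nu(a-b),
\]
with independent $N_1\sim\mathrm{Bin}(a,z_1/Z)$ and $N_2\sim\mathrm{Bin}(b,z_1/Z)$.

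Suppose that $|\E\Lambda|\le\sqrt\ell$.
By Chebyshev's inequality, the binomial variable with fewer trials is within $\sqrt\ell$ of its mean with probability at least $3/4$.
In that case some integer value of the other variable, within $O(\sqrt\ell)$ of its mean, gives $|\Lambda|\le h$.
For large $\ell$, this value has probability $\Omega(\ell^{-1/2})$ by the de Moivre--Laplace theorem.
Since $V>0$ for the finitely many remaining pairs $(a,b)$, we obtain (\ref{eq:low}).

For (\ref{eq:up}), choose $\tau=\pm1/(4\sqrt\ell)$ with $\tau\,\E\Lambda\le0$. Then $e^{-|\Lambda|/2}\le e^{\tau\Lambda}e^{-|\Lambda|/4}$, and Hoeffding's lemma gives
\[
\E e^{\tau\Lambda}\le\exp\Big(-\frac{|\nu(a-b)|}{4\sqrt\ell}+\frac{h^2}{128}\Big).
\]
Under the law tilted by $e^{\tau\Lambda}$, the variables $N_1,N_2$ remain independent binomials, with parameters bounded away from $0$ and $1$.
Every value of $\Lambda$ therefore has tilted probability $O(\ell^{-1/2})$.
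These values are spaced $h$ apart, so the tilted mean of $e^{-|\Lambda|/4}$ is $O(\ell^{-1/2})$. This proves (\ref{eq:up}).
\end{proof}

In particular, there are constants $c_3\le1\le c_4$ with
\begin{equation}\label{eq:kk}
c_3Z^{2k}/\sqrt k\le P(k,k)\le c_4Z^{2k}/\sqrt k\qquad(k\ge1).
\end{equation}

\subsection{Known Bounds on $P_e(C)$}

\begin{lemma}\cite[Theorem 1]{WFTZ2026}\label{lem:union}
Every code satisfies $P_e(C)\le U(C)$, with $U(C)$ as in (\ref{eq:U}).
\end{lemma}

For $d_A(\x,\x')=(a,b)$, put $\delta_\gamma(\x,\x')=\gamma a+b$ and $\hat\delta_\gamma(\x,\x')=\gamma a+b-(\gamma-1)\wt(\x)$.
Let $\delta_\gamma(C)$ and $\hat\delta_\gamma(C)$ be their minima over pairs of distinct codewords.

\begin{lemma}\cite[Theorem IV.6]{GR2022}\label{lem:CR}
$P_e(C)$ is at most each of
\begin{align*}
B_{\delta}(C)&=\Pr\big[(\gamma+1)d_H(X,Y)\ge\delta_\gamma(C)\big],\\
B_{\hat\delta}(C)&=\Pr\big[(\gamma+1)d_H(X,Y)\ge\hat\delta_\gamma(C)+(\gamma-1)\wt(X)\big].
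\end{align*}
\end{lemma}

In \cite{GR2022,WFTZ2026} these probabilities are written as sums over the values of $\delta_\gamma(Y,X)$.
The form above follows from the identity $2\delta_\gamma(\y,\x)=(\gamma+1)d_H(\x,\y)+(\gamma-1)(\wt(\y)-\wt(\x))$.

The next example shows a limitation of Lemma \ref{lem:union}. Its codes will later turn out to be extremal.

\begin{exmpl}\label{ex:product}
Let $C_{k,m}=\{1^k0^k,0^k1^k\}^m$. This is a constant-weight code of length $2km$ and minimum distance $2k$.
Decoding succeeds if and only if it succeeds in every block. Thus
\begin{equation}\label{eq:product}
P_e(C_{k,m})=1-\big(1-P(k,k)\big)^m,\qquad U(C_{k,m})=\sum_{j=1}^m\binom mjP(jk,jk).
\end{equation}
Take $m=\lceil Z^{-2k}\ln k\rceil$ and let $k\to\infty$. By (\ref{eq:kk}), $P_e(C_{k,m})=\Theta(\ln k/\sqrt k)$, which tends to $0$.
Yet the term $j=\lfloor\ln k\rfloor$ of $U(C_{k,m})$ alone is at least
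\[
(1-o(1))\frac{j^j}{j!}\cdot\frac{c_3}{\sqrt{jk}}=\Omega\Big(\frac{\sqrt k}{\ln k}\Big),
\]
so the union bound diverges.
\end{exmpl}

\section{Logarithmic Bounds on the Average Error Probability}\label{sec:3}

We first bound the distance between two codewords that the receiver cannot tell apart.
From this inequality we derive an explicit bound on $P_e(C)$, and then the logarithmic form of the union bound.

\subsection{An Inequality for Exchangeable Codewords}

\begin{definition}
A random codeword $X'$, defined jointly with $(X,Y)$, is a \emph{twin} of $X$ if $(X',X,Y)$ has the same distribution as $(X,X',Y)$.
\end{definition}

For instance, an independent sample from the posterior distribution of $X$ given $Y$ is a twin.
In the next lemma we also allow $|C|=1$, in which case both sides vanish.

\begin{lemma}\label{lem:key}
Let $X'$ be a twin of $X$, let $\Delta=d_H(X,X')$, and let $0\le\epsilon<1$. Then
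\[
\E\big[\sqrt\Delta\,(1-\epsilon)^{\Delta+1/2}\big]\le\kappa_0\ln G_C(Z-\epsilon\theta z_1).
\]
In particular, $\E\sqrt\Delta\le\kappa_0\ln G_C(Z)$.
\end{lemma}

\begin{proof}
Put $\rho=\epsilon\theta z_1$, $z=Z-\rho$ and $T=z_1\sqrt{\theta(1-\epsilon)}$. Note that $T<z_1\le z_0$.

\emph{Step 1: a path of channels.} For $0\le t\le T$, define
\[
r_0=\frac{z_0-t}{1-p},\qquad r_1=\frac{z_1-t}{1-q},\qquad\theta_t=1-r_0r_1\in[\theta,1).
\]
Let $W_t$ be the BAC with crossover probabilities
\[
p_t=p\Big(1-\frac{t^2+\rho(z_1-t)}{z_1^2\theta_t}\Big),\qquad
q_t=q\Big(1-\frac{t^2+\rho(z_0-t)}{z_0^2\theta_t}\Big).
\]
Both fractions lie between $0$ and $\eta_t:=\epsilon+t^2/(z_1^2\theta)\le1$. So $W_t$ is a channel, and
\begin{equation}\label{eq:close}
W_t(y|x)\ge(1-\eta_t)W(y|x)\qquad(x,y\in\F_2).
\end{equation}
These probabilities are chosen so that
\begin{equation}\label{eq:mean}
(1-p_t)r_0+p_t/r_1=z=(1-q_t)r_1+q_t/r_0.
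\end{equation}
Indeed, $(1-p)r_0+p/r_1=z_0-t+z_1^2/(z_1-t)=Z+t^2/(z_1-t)$.
Replacing $p$ by $p_t$ in the two coefficients subtracts $(p-p_t)\theta_t/r_1=t^2/(z_1-t)+\rho$.
The second equality follows in the same way.

\emph{Step 2: a bounded free energy.} For $\y\in\F_2^n$, let $\mu_{\y}$ be the probability distribution on $C$ with $\mu_{\y}(\mathbf c)$ proportional to $\prod_{i:c_i\ne y_i}r_{y_i}$. It depends on $t$.
Let $Y^t$ be the output of $W_t$ with input $X$, and set
\[
F(t)=\E\big[-\ln\mu_{Y^t}(X)\big].
\]
Put $\xi_i=r_{Y_i^t}$ if $Y_i^t=X_i$, and $\xi_i=1/r_{Y^t_i}$ otherwise. Then
\begin{equation}\label{eq:partition}
\frac1{\mu_{Y^t}(X)}=\sum_{\mathbf c\in C}\ \prod_{i:c_i\ne X_i}\xi_i.
\end{equation}
Given $X$, the $\xi_i$ are independent, and each has mean $z$ by (\ref{eq:mean}).
So (\ref{eq:partition}) has mean $G_C(z)$, and Jensen's inequality gives
\begin{equation}\label{eq:range}
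0\le F(t)\le\ln G_C(z).
\end{equation}

\emph{Step 3: the derivative of $F$.} Regard codewords as points of $\mathbb R^n$, and let $g_t(\y)=\sum_{\mathbf c}\mu_{\y}(\mathbf c)\,\mathbf c$. We claim that
\begin{equation}\label{eq:deriv}
-F'(t)\ge\frac\theta{2z_0}\,\E\|X-g_t(Y^t)\|_2^2.
\end{equation}
The function $F$ is smooth. By the product rule, $F'$ is a sum of $n$ terms, in the $i$-th of which only the two values of $\xi_i$ and their probabilities vary.
Fix $i$, and condition on $X$ and on all $\xi_j$ with $j\ne i$.
The logarithm of (\ref{eq:partition}) is then $\varphi(\xi_i)$, where $\varphi(\xi)=\ln(\alpha+\beta\xi)$ with $\alpha\ge1$ and $\beta\ge0$. Moreover,
\[
e_i:=\xi_i\varphi'(\xi_i)=\mu_{Y^t}\{\mathbf c:c_i\ne X_i\}=|X_i-g_t(Y^t)_i|\in[0,1].
\]

Let $\sigma$ be the slope of the chord of $\varphi$ between the two values of $\xi_i$, frozen at the current $t$.
Since $\E\xi_i=z$ does not depend on $t$, we may differentiate $\E[\varphi(\xi_i)-\sigma\xi_i]$ instead of $\E\varphi(\xi_i)$.
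The function $\varphi(\xi)-\sigma\xi$ takes the same value at the two points, so the variation of their probabilities contributes nothing.
Write the other possible value of $\xi_i$ as $(1+v)\xi_i$, and let a dot denote $d/dt$. Then $\sigma\xi_i=\ln(1+e_iv)/v$, and the $i$-th term is
\begin{equation}\label{eq:term}
\E\big[\dot\xi_i(\varphi'(\xi_i)-\sigma)\big]=\E\Big[\frac{\dot\xi_i}{\xi_i}\cdot\frac{e_iv-\ln(1+e_iv)}{v}\Big].
\end{equation}
Let $y=Y_i^t$. There are two cases.
\begin{enumerate}
\item If $y=X_i$, then $\dot\xi_i/\xi_i=-1/(z_y-t)$ and $v=\theta_t/(1-\theta_t)$.
We have $u-\ln(1+u)\ge u^2/(2(1+u))$ for $u\ge0$. So the second factor in (\ref{eq:term}) is at least $e_i^2v/(2(1+v))=\theta_te_i^2/2$.
\item If $y\ne X_i$, then $\dot\xi_i/\xi_i=1/(z_y-t)$ and $v=-\theta_t$.
We have $u-\ln(1+u)\ge u^2/2$ for $-1<u\le0$. So the second factor is at most $-\theta_te_i^2/2$.
\end{enumerate}
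In both cases the product is at most $-\theta e_i^2/(2z_0)$. Averaging and summing over $i$ proves (\ref{eq:deriv}).

\emph{Step 4: twins force a large mean-square error.} By (\ref{eq:close}), $W_t=(1-\eta_t)W+\eta_tW^*$ for some binary channel $W^*$.
Let the random set $I$ contain each position independently with probability $\eta_t$, independently of $(X,X',Y)$.
We may realize $Y^t$ by keeping $Y$ outside $I$ and passing $X$ through $W^*$ on $I$.
Define $\tilde Y^t$ in the same way from $X'$ and $Y$, using the same set $I$ and the same randomness for $W^*$.
As $X'$ is a twin, $(X',\tilde Y^t)$ has the same distribution as $(X,Y^t)$.

Given $(X,X',Y)$, the words $X$ and $X'$ agree on $I$ with probability $(1-\eta_t)^\Delta$, and in that case $\tilde Y^t=Y^t$.
Every $g\in\mathbb R^n$ satisfies $\|X-g\|_2^2+\|X'-g\|_2^2\ge\Delta/2$. Therefore
\begin{equation}\label{eq:mse}
\E\|X-g_t(Y^t)\|_2^2\ge\tfrac14\,\E\big[\Delta(1-\eta_t)^\Delta\big].
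\end{equation}

\emph{Step 5: integration.} For $t=Ts$ we have $1-\eta_t=(1-\epsilon)(1-s^2)$. Combining (\ref{eq:range}), (\ref{eq:deriv}) and (\ref{eq:mse}) gives
\[
\ln G_C(z)\ge F(0)-F(T)\ge\frac{\theta^{3/2}z_1}{8z_0}\,\E\big[\Delta(1-\epsilon)^{\Delta+1/2}K_\Delta\big],\qquad K_k=\int_0^1(1-s^2)^k\,ds.
\]
Since $K_1=2/3$ and $K_{k+1}/K_k=(2k+2)/(2k+3)\ge\sqrt{k/(k+1)}$, we have $kK_k\ge\frac23\sqrt k$ for all integers $k\ge0$. The lemma follows.
\end{proof}

\subsection{An Explicit Bound}

For an integer $D\ge1$, let $R_D(C)$ be the probability that $X$ has a rival at Hamming distance less than $D$.

\begin{theorem}\label{thm:explicit}
Let $0<p\le q<1/2$. For every code $C$ and every integer $D\ge1$,
\begin{equation}\label{eq:explicit}
P_e(C)\le R_D(C)+\frac{\kappa_0\ln G_C(Z)}{\sqrt D}
\le\frac1M\sum_{0<a+b<D}A(a,b)P(a,b)+\frac{\kappa_0\ln G_C(Z)}{\sqrt D}.
\end{equation}
In particular, $P_e(C)\le\kappa_0d^{-1/2}\ln G_C(Z)$ if $C$ has minimum distance at least $d$.
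\end{theorem}

\begin{proof}
Fix $\y$, and let $\pi$ be the posterior distribution of $X$.
Let $\mathcal L$ be the set of codewords that have a rival, but none at distance less than $D$. Then $P_e(C)=R_D(C)+\E\,\pi(\mathcal L)$.
We construct a symmetric distribution on $C\times C$, with marginals $\pi$, that gives mass at least $\pi(\mathcal L)$ to the pairs at distance at least $D$.

If $\mathcal L$ is empty, put all mass on the diagonal.
Otherwise, let $\x_1$ be a most likely word of $\mathcal L$, and let $\x_0$ be a rival of $\x_1$.
Of any two words of $\mathcal L$, one is a rival of the other. Also, $\x_0$ is a rival of every word of $\mathcal L\setminus\{\x_0\}$.
So distinct words of $\mathcal L\cup\{\x_0\}$ are at distance at least $D$.

Assign to each $\x\in\mathcal L\setminus\{\x_0\}$ an arc of length $\pi(\x)$, and to $\x_0$ an arc of length $\pi(\x_1)\le\pi(\x_0)$.
Join these arcs into a circle, whose length is at least $\pi(\mathcal L)$.
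The two longest arcs are equal, so no arc covers more than half of the circle.
Pairing antipodal points thus defines a symmetric measure on pairs of distinct words, whose marginals are the arc lengths.
Putting the unused mass of $\pi$ on the diagonal completes the construction.

Doing this for each $\y$ yields a twin with $\Pr[\Delta\ge D]\ge\E\,\pi(\mathcal L)$.
By Markov's inequality and Lemma \ref{lem:key}, $\Pr[\Delta\ge D]\le\kappa_0D^{-1/2}\ln G_C(Z)$.
This proves the first inequality. The second is the union bound for $R_D(C)$.
\end{proof}

The right-hand side of (\ref{eq:explicit}) depends only on the AHB distribution. Letting $D\to\infty$ recovers Lemma \ref{lem:union}.

\subsection{The Logarithmic Union Bound}

We now replace $G_C(Z)$ by $U(C)$ itself.
This needs an argument, because (\ref{eq:up}) shows that $P(a,b)$ can be exponentially smaller than $Z^{a+b}$ for codewords of different weights.
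Define
\[
\psi(u)=\begin{cases}u,&0\le u\le1,\\ 1+\ln u,&u>1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $0<p\le q<1/2$. There is a constant $\kappa=\kappa(p,q)\ge1$ such that, for every integer $d\ge1$ and every code $C$ of minimum distance at least $d$,
\begin{equation}\label{eq:main}
P_e(C)\le\frac\kappa{\sqrt d}\,\psi\Big(\frac{\sqrt d\,U(C)}\kappa\Big).
\end{equation}
The right-hand side never exceeds $U(C)$, and it is strictly smaller if $U(C)>\kappa/\sqrt d$.
\end{theorem}

\begin{proof}
Put $v=\sqrt d\,U(C)$. We show that
\begin{equation}\label{eq:goal}
P_e(C)\le c_5(1+\ln v)/\sqrt d\qquad\text{if }v\ge1.
\end{equation}
This suffices. Choose $\kappa\ge1$ with $\kappa\ge c_5(1+\ln\kappa)$.
For $v>\kappa$ we have $c_5(1+\ln v)\le\kappa(1+\ln(v/\kappa))$, and for $v\le\kappa$ inequality (\ref{eq:main}) is Lemma \ref{lem:union}.
The last assertion holds because $\psi(u)<u$ for $u>1$.

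Let $X'$ be an independent sample from the posterior distribution $\pi$, and let $\Delta=d_H(X,X')$.
Given $Y$, the event $X'\ne X$ has probability at least $1-\max\pi$.
Decoding fails with conditional probability $1-\max\pi$ if the maximum is unique, and with probability $1\le2(1-\max\pi)$ otherwise. Hence
\begin{equation}\label{eq:dyadic}
P_e(C)\le2\sum_{i\ge0}\Pr[2^id\le\Delta<2^{i+1}d].
\end{equation}
For distinct codewords with $d_A(\x,\x')=(a,b)$, inequality (\ref{eq:overlap}) gives
\begin{equation}\label{eq:pairprob}
\Pr[X=\x,X'=\x']=\frac1M\sum_{\y}\frac{W(\y|\x)W(\y|\x')}{\sum_{\mathbf c\in C}W(\y|\mathbf c)}\le\frac{P(a,b)+P(b,a)}M.
\end{equation}

Fix $i\ge0$. Put $D=2^id$, $\epsilon=1/(2D)$ and $z=Z-\epsilon\theta z_1$, and let $\mathcal E$ be the event $D\le\Delta<2D$.
We have $1-\epsilon\le z/Z\le e^{-c/D}$ and $(1-\epsilon)^{2D}\ge1/4$. Consequently,
\begin{equation}\label{eq:damp}
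Z^\ell\le4z^\ell\quad(\ell<2D),\qquad z^\ell=O\big(\sqrt{D/\ell}\,Z^\ell\big)\quad(\ell\ge1).
\end{equation}

\emph{Step 1: grouping by weight.} Divide $C$ into the cells $C_j=\{\x\in C:\lfloor\nu\,\wt(\x)/\sqrt d\rfloor=j\}$, $j\in\mathbb Z$, and put
\[
H_{j,j'}=\frac1M\sum_{\x\in C_j,\ \x'\in C_{j'}}z^{d_H(\x,\x')},\qquad\Gamma=\sum_jH_{j,j}\ge1.
\]
Distinct words of one cell satisfy $|\nu(a-b)|<\sqrt d\le\sqrt{a+b}$. So (\ref{eq:low}) and (\ref{eq:damp}) give
\begin{equation}\label{eq:Gamma}
\Gamma\le1+O\big(\sqrt D\,U(C)\big)=O(2^{i/2}v).
\end{equation}
The matrix $(z^{d_H(\x,\x')})$ on $\F_2^n$ is a tensor power of $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$, so it is positive semidefinite.
Thus $2H_{j,j'}\le H_{j,j}+H_{j',j'}$, and
\begin{equation}\label{eq:shift}
\sum_jH_{j,j+h}\le\Gamma\qquad\text{for every }h\in\mathbb Z.
\end{equation}
Let $J=\lceil2^i\Gamma\rceil$. Call two codewords \emph{near} if the indices of their cells differ by at most $J$.

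\emph{Step 2: pairs that are not near.} Suppose that the indices differ by $h$ with $|h|>J$, and that $\ell=a+b$ lies in $[D,2D)$.
Then $|\nu(a-b)|\ge(|h|-1)\sqrt d$. By (\ref{eq:up}), (\ref{eq:damp}) and the inequality $e^{-u}\le u^{-2}$ for $u>0$,
\[
P(a,b)+P(b,a)\le\frac{4c_2z^\ell}{\sqrt D}\cdot\frac{32\cdot2^i}{(|h|-1)^2}.
\]
Summing with (\ref{eq:pairprob}) and (\ref{eq:shift}), we obtain
\begin{equation}\label{eq:far}
\Pr[\mathcal E,\ X\text{ and }X'\text{ are not near}]=O\Big(\frac{2^i\Gamma}{J\sqrt D}\Big)=O(D^{-1/2}).
\end{equation}

\emph{Step 3: near pairs.} For $s\in\mathbb Z$, let $C^{(s)}$ be the union of the cells $C_j$ with $sJ\le j<(s+2)J$.
Every near pair lies in some $C^{(s)}$.
Take a nonempty $C^{(s)}$, condition on $X\in C^{(s)}$, and replace $X'$ by $X$ whenever $X'\notin C^{(s)}$.
This produces a twin for the code $C^{(s)}$.
On $\mathcal E$ we have $\sqrt\Delta(1-\epsilon)^{\Delta+1/2}\ge\sqrt D/4$, so Lemma \ref{lem:key} yields
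\[
\Pr[\mathcal E,\ X\in C^{(s)},\ X'\in C^{(s)}]\le\frac{4\kappa_0}{\sqrt D}\cdot\frac{|C^{(s)}|}M\ln G_{C^{(s)}}(z).
\]
The sets $C^{(s)}$ with $s$ even partition $C$, and so do those with $s$ odd. For either partition, (\ref{eq:shift}) shows that
\[
\sum_s\frac{|C^{(s)}|}MG_{C^{(s)}}(z)\le\sum_{|h|<2J}\sum_jH_{j,j+h}\le4J\Gamma.
\]
By the concavity of the logarithm,
\begin{equation}\label{eq:near}
\Pr[\mathcal E,\ X\text{ and }X'\text{ are near}]\le8\kappa_0D^{-1/2}\ln(4J\Gamma).
\end{equation}

By (\ref{eq:Gamma}), $\ln(4J\Gamma)=O(1+i+\ln v)$.
So (\ref{eq:far}) and (\ref{eq:near}) give $\Pr[\mathcal E]=O\big(2^{-i/2}(1+i+\ln v)/\sqrt d\big)$.
Summing over $i$ in (\ref{eq:dyadic}) proves (\ref{eq:goal}).
\end{proof}

\begin{remark}
The assumption $p>0$ cannot be dropped.
On the Z-channel ($p=0$) we have $P(k,k)=q^k$.
For $m=\lceil q^{-k}\rceil$ and $k\to\infty$, formula (\ref{eq:product}) gives $U(C_{k,m})\to e-1$ and $P_e(C_{k,m})\to1-1/e$, although the minimum distance tends to infinity.
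\end{remark}

\section{Optimality and Comparison with Earlier Bounds}\label{sec:4}

We first show that Theorem \ref{thm:main} has the right order for all values of its parameters.
We then compare Theorem \ref{thm:explicit} with the sphere and discrepancy-based bounds.

\subsection{The Worst Codes with a Given Union Bound}

Let $\Phi(d,u)$ be the supremum of $P_e(C)$ over all codes, of any length, with minimum distance at least $d$ and $U(C)\le u$.

\begin{theorem}\label{thm:opt}
Let $0<p\le q<1/2$. Uniformly over all integers $d\ge1$ and all real $u>0$,
\[
\Phi(d,u)=\Theta\Big(\min\Big\{1,\frac{\ln(1+\sqrt d\,u)}{\sqrt d}\Big\}\Big).
\]
In particular, $\Phi(d,u_d)\to0$ as $d\to\infty$ if and only if $\ln(1+u_d)=o(\sqrt d)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}, since $\psi(v/\kappa)\le\psi(v)\le2\ln(1+v)$.

For the lower bound we use the codes of Example \ref{ex:product}. With $L=mZ^{2k}$, formulas (\ref{eq:kk}) and (\ref{eq:product}) give
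\[
U(C_{k,m})\le\frac{c_4(e^L-1)}{\sqrt k},\qquad P_e(C_{k,m})\ge1-e^{-c_3L/\sqrt k}.
\]
Put $L^*=\ln(1+\sqrt d\,u/c_4)$. By concavity, $L^*\ge c_4^{-1}\ln(1+\sqrt d\,u)$. We distinguish two cases.
\begin{enumerate}
\item If $L^*\ge Z^{2d}$, take $k=d$ and $m=\lfloor L^*Z^{-2d}\rfloor$. Then $L^*/2\le L\le L^*$.
Hence $U(C_{k,m})\le u$ and $P_e(C_{k,m})=\Omega(\min\{1,L^*/\sqrt d\})$.
\item If $L^*<Z^{2d}$, then $\sqrt d\,u/c_4=e^{L^*}-1\le2Z^{2d}$, so $P(d,d)=\Omega(u)$.
Let $k\ge d$ be the least integer with $P(k,k)\le u$.
If $k>d$, then $P(k,k)=\Omega(P(k-1,k-1))=\Omega(u)$ by (\ref{eq:kk}).
So in either case $P_e(C_{k,1})=U(C_{k,1})=P(k,k)$ is at most $u$ and is $\Omega(u)$. It remains to note that $u\ge\ln(1+\sqrt d\,u)/\sqrt d$.
\end{enumerate}
The last assertion follows from $0\le\ln(1+\sqrt d\,u)-\ln(1+u)\le\ln\sqrt d$.
\end{proof}

\subsection{Sphere and Discrepancy-based Bounds}

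Any upper bound on $R_D(C)$ can be inserted in Theorem \ref{thm:explicit}.
We use the direct adaptation to the BAC of the sphere bound of \cite{P1994,PDBE2025}.
Let $A_w$ be the number of codewords of weight $w$. Let $A_w(a,b)$ count the pairs with AHB $(a,b)$ whose first word has weight $w$. Put
\[
Q_{w,i,j}(a,b)=\sum_{(\gamma+1)(s+t)\ge\gamma a+b}\binom as\binom{w-a}{i-s}\binom bt\binom{n-w-b}{j-t}
\]
and
\[
S_D(C)=\frac1M\sum_{w,i,j}q^i(1-q)^{w-i}p^j(1-p)^{n-w-j}
\min\Big\{A_w\binom wi\binom{n-w}j,\sum_{0<a+b<D}A_w(a,b)Q_{w,i,j}(a,b)\Big\}.
\]
We call $S(C)=S_{n+1}(C)$ the \emph{sphere bound}.
For $p=q$, merging all terms with the same $i+j$ inside one minimum gives Poltyrev's bound in the form \cite[Eq.~(10)]{PDBE2025}. So $S(C)$ is at most that bound.

\begin{theorem}\label{thm:dom}
Let $0<p\le q<1/2$. Every code $C$ satisfies
\[
P_e(C)\le\inf_{D\ge1}\Big\{S_D(C)+\frac{\kappa_0\ln G_C(Z)}{\sqrt D}\Big\}\le S(C)\le\min\{U(C),B_\delta(C),B_{\hat\delta}(C)\}.
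\]
\end{theorem}

\begin{proof}
Consider the pairs $(\x,\y)$ in which $\x\in C$ has weight $w$, and $\y$ arises from $\x$ by flipping $i$ ones and $j$ zeros.
The first entry of the minimum counts all these pairs.
The second counts each pair once for every rival of $\x$ at distance less than $D$.
Thus $R_D(C)\le S_D(C)$, and Theorem \ref{thm:explicit} gives the first inequality. Letting $D\to\infty$ gives the second.

Choosing the second entry in every term of $S(C)$ gives $U(C)$.
Finally, a term of $S(C)$ is nonzero only if $(\gamma+1)(i+j)\ge\gamma a+b$ for some $(a,b)\ne(0,0)$ with $A_w(a,b)>0$.
In that case $(\gamma+1)(i+j)$ is at least $\delta_\gamma(C)$ and at least $\hat\delta_\gamma(C)+(\gamma-1)w$.
Choosing the first entry in these terms gives $S(C)\le B_\delta(C)$ and $S(C)\le B_{\hat\delta}(C)$.
\end{proof}

The sphere bound, like the union bound, rests on an argument that fixes the transmitted word and uses only its bidistances to the other codewords.
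The next lemma limits every argument of this kind.

\begin{lemma}\label{lem:local}
Consider codes $C$ of lengths $n\to\infty$, words $\x\in C$ of weight $n/2$, and integers $\ell=o(\sqrt n)$ such that
\begin{equation}\label{eq:localsum}
\sum_{\x'\in C,\ 0<d_H(\x,\x')\le\ell}P\big(d_A(\x,\x')\big)\to\infty.
\end{equation}
Then there are codes $\tilde C\ni\x$ of length $n$, with as many words at each bidistance from $\x$ as $C$, for which MLD fails with probability $1-o(1)$ when $\x$ is sent.
\end{lemma}

\begin{proof}
Independently for each $(a,b)$, choose a uniformly random set of the required size among all vectors at bidistance $(a,b)$ from $\x$. Let $\tilde C$ be the union of these sets.
By Chebyshev's inequality, with probability $1-o(1)$ the channel flips a fraction $q+o(1/\ell)$ of the ones of $\x$ and a fraction $p+o(1/\ell)$ of its zeros. Fix such an output $\y$.

For $0<a+b\le\ell$, a uniform vector at bidistance $(a,b)$ from $\x$ is obtained by drawing $a$ ones and $b$ zeros of $\x$ without replacement.
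Since $\ell/n=o(1/\ell)$, each draw hits a flipped position with conditional probability $q+o(1/\ell)$ or $p+o(1/\ell)$, respectively.
So the vector is at least as likely as $\x$ with probability $(1+o(1))P(a,b)$, uniformly in $(a,b)$.

A uniform $N$-element subset misses a set of density $f$ with probability at most $e^{-fN}$.
By (\ref{eq:localsum}), $\x$ therefore has a rival in $\tilde C$ with probability $1-o(1)$.
Averaging over $\y$ shows that some choice of $\tilde C$ has the required property.
\end{proof}

Suppose in addition that all words of $C$ have weight $n/2$ and see the same numbers of codewords at each bidistance.
Then any valid bound on the error probability of a transmitted word that depends only on $n$, its weight and these numbers is at least $1-o(1)$.
This applies to $S(C)$, whose counting argument is valid for the single word $\x$ of $\tilde C$.
By Theorem \ref{thm:dom}, $U(C)$, $B_\delta(C)$ and $B_{\hat\delta}(C)$ are at least $1-o(1)$ as well.
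Both of the following examples are of this kind.

\begin{exmpl}
Let $C=C_{k,m}$ with $m=\lceil Z^{-2k}\ln k\rceil$.
Example \ref{ex:product} verifies (\ref{eq:localsum}) with $\ell=2k\lfloor\ln k\rfloor$, so all four earlier bounds are at least $1-o(1)$.
On the other hand, $\ln G_C(Z)=m\ln(1+Z^{2k})\le1+\ln k$. Theorem \ref{thm:explicit} gives
\[
P_e(C)\le\frac{\kappa_0(1+\ln k)}{\sqrt{2k}},
\]
which is the true order of $P_e(C)$.
\end{exmpl}

\begin{exmpl}
The separation also occurs at positive rate.
For large $N$, choose $r$ with $N\le2^{-r}(1+Z^2)^N<2N$, and consider the linear code with a uniformly random $r\times N$ parity-check matrix.
Its weight enumerator at $Z^2$ has mean at most $3N$, and it is always at least $N$ by the MacWilliams identity.
Since $r/N\to\log_2(1+Z^2)\in(0,1)$, its rate is bounded away from $0$, and its minimum distance is $\Omega(N)$ with probability $1-o(1)$.
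So there are linear codes $E_N$ of length $N$, rate $\Omega(1)$ and minimum distance $\Omega(N)$ with $N\le G_{E_N}(Z^2)\le6N$.

Let $C$ arise from the direct sum $E_N\oplus E_{N^3}$ by the substitution $0\mapsto01$, $1\mapsto10$.
It has length $n=2(N+N^3)$, constant weight $n/2$, rate $\Omega(1)$ and minimum distance $\Theta(N)$. Moreover, $G_C(Z)\le36N^4$.
By (\ref{eq:kk}), the words that differ from a given codeword only in the first summand contribute at least $c_3(N-1)/\sqrt N$ to (\ref{eq:localsum}), with $\ell=2N=o(\sqrt n)$.
Hence all four earlier bounds are at least $1-o(1)$, whereas Theorem \ref{thm:explicit} gives $P_e(C)=O(n^{-1/6}\ln n)$.
\end{exmpl}

\section{Conclusion}\label{sec:5}

For a fixed BAC with $0<p\le q<1/2$, we determined up to a constant factor how large the error probability of a code can be, given a lower bound $d$ on its minimum distance and an upper bound on its AHB union bound.
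The dependence on the union bound is linear up to the level $d^{-1/2}$ and logarithmic above it, until the error probability becomes a constant.
The proof also yields an explicit bound that can be combined with the sphere bound. This bound can vanish where every codeword-by-codeword estimate from the bidistances fails.

Two questions remain open.
The first is the best constant in Theorem \ref{thm:main}.
The second concerns the length: our extremal codes are exponentially long in $d$, and the order of $\Phi(d,u)$ may be smaller among codes of polynomial length.

\end{document}
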